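# The Regret of Thompson Sampling in a Single Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how poor one individual decision of Thompson sampling can be. In a $d$-dimensional linear bandit with any prior, the action selected after $t$ observations has expected regret at most $\sqrt{dH(A^*)/(2t)}$, where $H(A^*)$ is the entropy of the optimal action. Russo and Van Roy obtained the same expression for time-averaged regret, where it can be loose by an unbounded factor. For a single period we show that it is asymptotically exact, constant included. With $K$ arms, one period can exceed the worst possible time average by a factor of order $\sqrt{\log K}$, even when rewards are Bernoulli.

## 1 Introduction

Bayesian guarantees for Thompson sampling usually concern regret summed over many periods. The patient or customer who arrives in period $t+1$ is affected by only one term of that sum. This paper asks what can be promised about that term.

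A cumulative bound would settle the matter if expected regret decreased as data accumulate. It need not, because information can make a posterior sample worse. Suppose one of $K$ actions is optimal, another is a trap with reward zero, and the rest are nearly optimal. If both locations are uniformly random, Thompson sampling selects the trap with probability $1/K$. If it learns which two actions are special, but not which is which, it selects the trap with probability $1/2$.

Russo and Van Roy (2016) bounded cumulative regret by charging it to the information gained about the optimal action. That argument limits the number of bad periods, but allows them to occur very late. We give a different argument that applies to each period, and construct priors under which it loses nothing.

### 1.1 Preview of Results

Let $r_t$ be the expected regret of Thompson sampling in period $t$. For linear bandits with rewards in $[0,1]$, Russo and Van Roy proved that the average of $r_1,\dots,r_t$ is at most $\sqrt{dH(A^*)/(2t)}$. We prove that
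$$r_{t+1}\le \sqrt{\frac{d\,H(A^*)}{2t}} \tag{1}$$
for every prior and every $t\geq1$.

Our main result is that (1) is the exact worst case. As $d\to\infty$, for any entropy level $1\le h=o(d)$ and all sufficiently large $t$,
$$\sup_{H(A^*)=h} r_{t+1}=(1-o(1))\sqrt{\frac{dh}{2t}},$$
where the supremum is over $d$-dimensional linear bandit problems. We also find the exact worst cases for full information and semi-bandit feedback.

For $K$-armed bandits the worst case is therefore $(1-o(1))\sqrt{K\log K/(2t)}$, although the time average never exceeds $\sqrt{2K/t}$. The priors that attain the constant hide messages in the low-order digits of rewards. A second construction, based on random codes, shows that the factor $\sqrt{\log K}$ is needed even with Bernoulli rewards.

Finally, a bounded information ratio does not give a bound like (1). The ratio can be at most one under every prior, with $H(A^*)=1$, while $r_{t+1}$ is of order $1/\log t$. Our upper bounds use a stronger quantity, which we call the *coupled information ratio*.

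### 1.2 Related Work

The information ratio and the matrix argument of Section 5.2 are due to Russo and Van Roy (2016). For $K$ arms, their cumulative bound has a superfluous logarithm: Bubeck and Liu (2013) obtained $14\sqrt{KT}$, and Lattimore and Szepesvári (2019) obtained $\sqrt{2KT}$ using Tsallis entropy. Shufaro et al. (2024) gave entropy-dependent cumulative lower bounds that leave a gap of $\sqrt{\log K}$. The coordinate entropy in Section 5.4 was introduced by Bubeck and Sellke (2020).

Cumulative bounds imply bounds on the *simple regret* of the action with the highest posterior mean, since that action is at least as good as a randomly chosen past action. They do not bound the regret of the next action played. The closest results on played actions concern Gaussian models. There, Zhang et al. (2025), building on Qin and Russo (2023), control the regret of an individual batch through posterior variances. Boone (2023) studies the frequentist regret of Thompson sampling over late time windows, and Zhan et al. (2025) study the last iterate of Tsallis-INF. We know of no earlier single-period entropy bound for arbitrary priors, nor of a matching lower bound.

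Lemma 1 adapts an idea from information-theoretic bounds on selection bias and generalization error (Russo and Zou, 2016; Xu and Raginsky, 2017; Bu et al., 2020). The lower bounds use secret sharing (Shamir, 1979), a strong converse in the style of Arimoto (1973), and the proof of the leftover hash lemma (Impagliazzo et al., 1989).

## 2 Problem Formulation

The action set $\mathcal A$ is finite. A parameter $\theta$ is drawn from a prior. Given $\theta$, the outcome vectors $Y_t=(Y_{t,a})_{a\in\mathcal A}$ are iid with law $p_\theta$. All spaces are standard Borel. A known function $R$ maps outcomes to rewards in $[0,1]$. We write $\mu(a)=\mathbb E[R(Y_{t,a})\mid\theta]$ and let $A^*=A^*(\theta)$ be a maximizer of $\mu$.

In period $t$ the decision-maker selects $A_t$ and observes $Z_t=(A_t,Y_{t,A_t})$. A subscript $t$ on $\mathbb P$, $\mathbb E$ or $I$ indicates conditioning on the realized history $Z_1,\dots,Z_{t-1}$, and $P_t(X)$ denotes the conditional law of $X$. Thompson sampling draws $A_t$ from $P_t(A^*)$ using independent randomness. Its expected regret in period $t$ and its information ratio are
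$$r_t=\mathbb E[\mu(A^*)-\mu(A_t)],\qquad \Gamma_t=\frac{\big(\mathbb E_t[\mu(A^*)-\mu(A_t)]\big)^2}{I_t(A^*;Z_t)}.$$

A problem is *linear of dimension $d$* if $\mu$ always lies in a fixed linear space of functions on $\mathcal A$ of dimension at most $d$. Every problem is linear of dimension $|\mathcal A|$.

## 3 Basic Facts

We use $H$, $I$ and $D$ for entropy, mutual information and Kullback–Leibler divergence, all in nats. We use their chain rules and the data processing inequality freely. The entropy $H_{\rm b}(p)$ of a Bernoulli($p$) variable satisfies
$$2p(1-p)\le H_{\rm b}(p)\le p\log(e/p).$$
The next two facts are proved in the appendix of Russo and Van Roy (2016).

**Fact 1** (Pinsker). *If $f$ takes values in $[0,1]$, then $2(\mathbb E_Pf-\mathbb E_Qf)^2\le D(P\|Q)$.*

**Fact 2.** *Every real square matrix satisfies ${\rm Trace}(M)^2\le{\rm Rank}(M)\|M\|_F^2$.*

## 4 The Coupled Information Ratio and a General Regret Bound

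Work under the posterior $\mathbb P_s$. A *decoy* is a random action $X$ that has the same marginal law as $A^*$ and any joint law with $\theta$. Given a decoy, let $Z'=(A',Y'_{A'})$ be a *fresh observation*: $A'$ is drawn from $P_s(A^*)$ independently of $(\theta,X)$, and $Y'$ has law $p_\theta$ given $(\theta,X,A')$. The coupled information ratio is
$$\Psi_s=\sup_{X}\ \frac{\big(\mathbb E_s[\mu(A^*)-\mu(X)]\big)^2}{D\big(P_s(A^*,Z')\,\|\,P_s(X,Z')\big)},$$
with $0/0=0$. It is small when every costly decoy can be told apart from $A^*$ using a fresh observation. A decoy independent of $\theta$ gives exactly $\Gamma_s$, so $\Gamma_s\le\Psi_s$.

Our key observation is that a *future* action of Thompson sampling is a decoy, and that the actual observation $Z_s$ cannot tell it apart from $A^*$. A fresh observation can do so only to the extent that the future action depends on the noise in $Z_s$. The total of this dependence is limited by entropy.

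**Lemma 1.** *Let $X=A_{t+1}$. Then $X$ is a decoy under $\mathbb P_s$ for each $s\le t$. For any function $f$ on $\mathcal A$, the divergences $D_s^f=D\big(P_s(f(A^*),Z')\,\|\,P_s(f(X),Z')\big)$ satisfy*
$$\sum_{s=1}^t\mathbb E\,D_s^f\le H(f(A^*)).$$

*Proof.* By probability matching, $(X,Z_1,\dots,Z_t)$ and $(A^*,Z_1,\dots,Z_t)$ have the same law. Hence $P_s(X,Z_s)=P_s(A^*,Z_s)$, and in particular $X$ is a decoy. Also, $P_s(\theta,Z_s)=P_s(\theta,Z')$. Therefore
$$
\begin{aligned}
D_s^f&\overset{(a)}{=}D\big(P_s(f(X),Z_s)\,\|\,P_s(f(X),Z')\big)\\
&\overset{(b)}{\le}D\big(P_s(\theta,f(X),Z_s)\,\|\,P_s(\theta,f(X),Z')\big)\\
&\overset{(c)}{=}I_s(f(X);Z_s\mid\theta).
\end{aligned}
$$
Here (a) combines the two identities above, and (b) is data processing. For (c), note that given $\theta$, the variable $Z'$ has the law of $Z_s$ and is independent of $X$. Taking expectations and applying the chain rule,
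$$\sum_{s=1}^t\mathbb E\,D^f_s\le I(f(X);Z_1,\dots,Z_t\mid\theta)\le H(f(X))=H(f(A^*)).\qquad\blacksquare$$

**Proposition 1.** *If $\Psi_s\le\overline\Psi$ almost surely for each $s\le t$, then $r_{t+1}\le\sqrt{\overline\Psi H(A^*)/t}$.*

*Proof.* Apply Lemma 1 with $f$ the identity. By the tower property, the definition of $\Psi_s$, and Jensen's inequality,
$$r_{t+1}=\frac1t\sum_{s=1}^t\mathbb E\,\mathbb E_s[\mu(A^*)-\mu(A_{t+1})]\le\frac1t\sum_{s=1}^t\mathbb E\sqrt{\overline\Psi D_s^f}\le\sqrt{\frac{\overline\Psi H(A^*)}{t}}.\qquad\blacksquare$$

## 5 Bounding the Coupled Information Ratio

Russo and Van Roy's linear and full-information bounds on $\Gamma_s$ extend to $\Psi_s$ with no change in constants. In Sections 5.1–5.3 we fix a posterior and a decoy, and omit the subscript $s$ in proofs.

### 5.1 An Alternative Representation

Let $\alpha_a=\mathbb P(A^*=a)$, and restrict all sums to actions with $\alpha_a>0$. Both $(A^*,A')$ and $(X,A')$ have law $\alpha\otimes\alpha$. It follows that
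$$\mathbb E[\mu(A^*)-\mu(X)]=\sum_a\alpha_a\big(\mathbb E[\mu(a)\mid A^*=a]-\mathbb E[\mu(a)\mid X=a]\big), \tag{2}$$
$$D\big(P(A^*,Z')\|P(X,Z')\big)=\sum_{a,b}\alpha_a\alpha_b\,D\big(P(Y'_a\mid A^*=b)\,\|\,P(Y'_a\mid X=b)\big). \tag{3}$$

### 5.2 Linear Bandits and the Worst Case

**Proposition 2.** *In a linear problem of dimension $d$, $\Psi_s\le d/2$. Consequently (1) holds, and every problem satisfies $r_{t+1}\le\sqrt{|\mathcal A|H(A^*)/(2t)}$.*

*Proof.* Define
$$M_{a,b}=\sqrt{\alpha_a\alpha_b}\,\big(\mathbb E[\mu(a)\mid A^*=b]-\mathbb E[\mu(a)\mid X=b]\big).$$
The quantity (2) is ${\rm Trace}(M)$. By Fact 1, the quantity (3) is at least $2\|M\|_F^2$. Each column of $M$ has the form $(\sqrt{\alpha_a}\,v(a))_a$ with $v$ in the given linear space, so ${\rm Rank}(M)\le d$. Fact 2 completes the proof. $\blacksquare$

### 5.3 Full Information

**Proposition 3.** *If $Y_{t,a}=(a,O_t)$ for an observation $O_t$ common to all actions, then $\Psi_s\le1/2$, and so $r_{t+1}\le\sqrt{H(A^*)/(2t)}$.*

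*Proof.* The divergence in the $(a,b)$ term of (3) does not depend on $a$. Call it $D_b$, so that (3) equals $\sum_b\alpha_bD_b$. By Fact 1 and Jensen's inequality, (2) is at most $\sum_b\alpha_b\sqrt{D_b/2}\le\sqrt{\sum_b\alpha_bD_b/2}$. $\blacksquare$

### 5.4 Semi-Bandit Feedback

Suppose actions are subsets of $\{1,\dots,d\}$ with at most $m$ elements. Action $a$ reveals $O_{t,i}\in[0,1]$ for each $i\in a$ and earns $m^{-1}\sum_{i\in a}O_{t,i}$. We make no independence assumption. In place of $H(A^*)$ we use the coordinate entropy $H^c=\sum_iH_{\rm b}(\mathbb P(i\in A^*))$, which lies between $H(A^*)$ and $m\log(ed/m)$.

**Proposition 4.** *Under semi-bandit feedback, $r_{t+1}\le m^{-1}\sqrt{dH^c/(2t)}$.*

*Proof.* Fix $i$. Put $f(a)=\mathbf 1\{i\in a\}$, $\mu_i=\mathbb E[O_{t,i}\mid\theta]$, $X=A_{t+1}$ and $p=\mathbb P_s(i\in A^*)$. Expand $D_s^f$ as in (3), and keep only the terms with $f=1$ and $i\in A'$. Fact 1 gives
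$$D_s^f\ge2p^2\big(\mathbb E_s[\mu_i\mid i\in A^*]-\mathbb E_s[\mu_i\mid i\in X]\big)^2=2\big(\mathbb E_s[\mu_i(f(A^*)-f(X))]\big)^2.$$
Averaging over $s$ as in Proposition 1,
$$\mathbb E\big[\mu_i(\mathbf 1\{i\in A^*\}-\mathbf 1\{i\in A_{t+1}\})\big]\le\sqrt{\frac{H_{\rm b}(\mathbb P(i\in A^*))}{2t}}. \tag{4}$$
Sum over $i$, divide by $m$, and apply the Cauchy–Schwarz inequality. $\blacksquare$

## 6 Matching Lower Bounds

Our examples first hide the optimal arm among many equally good arms, so that Thompson sampling spreads its observations evenly. By chance, some bad arms then look just like good ones. Next the decision-maker learns that the optimal arm lies in a set whose other members are all bad. The posterior moves onto the lucky bad arms.

Ties among optimal actions are only a convenience, and Section 6.3 explains how to remove them.

### 6.1 Timed Disclosure

We first show that iid rewards can deliver a message at a prescribed time.

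**Lemma 2.** *Consider a problem with finitely many parameters and outcomes, in which outcomes equal rewards. Let $W$ be a function of $\theta$. Suppose a decision-maker runs Thompson sampling for $t$ periods, is then told $W$, and samples an action from the resulting posterior of $A^*$. Let $\tilde r$ be the expected regret of this action.*

*For every sufficiently small $\eta>0$, there is a problem with the same actions and the same law of $A^*$ in which ordinary Thompson sampling has $r_{t+1}\ge(1-\eta)^2\tilde r$. Its outcomes equal its rewards and determine the original outcomes. Its mean reward function is $(1-\eta)\mu$ plus a random constant.*

*Proof.* Choose a prime $N\ge t^2/\eta$ large enough to regard $W$ as an element of $\mathbb F_N$. Add to the parameter a polynomial $F$ over $\mathbb F_N$ of degree at most $t-1$, with $F(0)=W$ and all other coefficients independent and uniform. In period $s$, draw $\xi_s$ uniformly from $\mathbb F_N\setminus\{0\}$, and call $(\xi_s,F(\xi_s))$ the *tag*. Fix an injection $\psi$ from tags into $[0,1]$, and let the new outcome be
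$$(1-\eta)Y_{s,a}+\eta\,\psi(\xi_s,F(\xi_s)).$$
These outcomes are iid given $(\theta,F)$. For small $\eta$, each determines both $Y_{s,a}$ and the tag.

Given $\theta$, the values of $F$ at any $t-1$ or fewer distinct nonzero points are independent and uniform. The first $t-1$ tags therefore leave the posterior of $\theta$ unchanged, and $A_1,\dots,A_t$ are selected as in the original problem.

The points $\xi_1,\dots,\xi_t$ are distinct with probability at least $1-\eta$, independently of $\theta$ and the original history. On that event the tags determine a value $w$ of $F(0)$, and their likelihood as a function of $\theta$ is proportional to $\mathbf 1\{W=w\}$. So $A_{t+1}$ is sampled exactly as if $W$ had been announced. Finally, all reward gaps are multiplied by $1-\eta$. $\blacksquare$

### 6.2 The Entropy Bound Is Exact

**Proposition 5.** *Let $d\to\infty$, and let $h$ and $t$ depend on $d$, with*
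$$1\le h=o(d),\qquad \frac{t}{d\,(h+h^{-1}\log^2d)}\to\infty.$$
*There are linear problems of dimension $d$, in which only rewards are observed, with $H(A^*)=h$ and*
$$r_{t+1}\ge(1-o(1))\sqrt{\frac{dh}{2t}}.$$
*When $h\le\log(d-1)$, these problems have $d$ actions.*

Taking $d=K$ and $h=\log(K-1)$ gives the claim about $K$-armed bandits whenever $t/(K\log K)\to\infty$.

*Proof.* **Parameters.** Let $m$ be the least positive integer with $m\log\lfloor(d-1)/m\rfloor\ge h$, and let $k=\lfloor(d-1)/m\rfloor$. Since $h=o(d)$, we have $m=o(d)$, $k\to\infty$ and $mk\sim d$. By continuity, we can choose $\epsilon\in(0,1]$ with
$$m\big(H_{\rm b}(\epsilon)+\epsilon\log k\big)=h.$$
If $m\ge2$, minimality gives $h>(m/2)\log k$, so $\epsilon\ge1/2-o(1)$. If $m=1$, then $\epsilon\ge(h-\log2)/\log k\ge h/(4\log k)$. In both cases $\log(e/\epsilon)=o(\log k)$, and hence $h\sim m\epsilon\log k$.

Fix $\lambda>0$ and set
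$$n=\Big\lceil\frac{k}{\log k}\Big\rceil,\qquad\rho=\frac{\epsilon}{k-n+1},\qquad g=\frac1{1+\lambda}\sqrt{\frac{\log n}{2t\rho}}.$$
The bounds on $\epsilon$ and the condition on $t$ give $(mg)^2=O(dh/(\epsilon^2t))\to0$.

**The problem.** Let $\mathcal A=\{0,1,\dots,k\}^m$. Independently for each $j\le m$, draw

- a uniform $n$-element subset $S_j$ of $\{1,\dots,k\}$,
- a uniform element $J_j$ of $S_j$,
- an independent variable $L_j\sim{\rm Bernoulli}(\epsilon)$.

Let $B_j=S_j\setminus\{J_j\}$. Rewards are Bernoulli with mean
$$\mu(a)=\frac12-g\sum_{j=1}^m\mathbf 1\{a_j\in B_j\}.$$
The action $A^*=(L_jJ_j)_{j\le m}$ is optimal and has entropy $h$. The function $\mu$ lies in the span of the constant function and $mk$ indicators, and $mk+1\le d$. We apply Lemma 2 with $W=(S_j,L_j)_{j\le m}$ and $\eta\to0$. It remains to bound the regret $\tilde r$ of the action $X$ sampled after $W$ is announced.

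**Before the announcement.** The rewards depend on the parameter only through $(B_j)_j$. Given these sets and the history, $L_j$ is still Bernoulli($\epsilon$), and $J_j$ is independently uniform outside $B_j$. So after every history,
$$\mathbb P_s(A_{s,j}=i)\le\rho\qquad(1\le i\le k,\ s\le t). \tag{5}$$

**After the announcement.** If $L_j=1$, then $X_j\in S_j$, and coordinate $j$ costs $g$ unless $X_j=J_j$. We show that this exception is rare.

Condition on $W$ and on all $J_{j'}$ with $j'\ne j$, so that $J_j$ is uniform on $S_j$. Let $P_i$ be the law of the history and $X$ when $J_j=i$. Let $P_0$ be their law when the same decision rules are used, but rewards are generated with $S_j$ in place of $B_j$.

The likelihood ratio $\Lambda_i=dP_i/dP_0$ has one factor for each period with $A_{s,j}=i$. That factor compares Bernoulli($u+g$) with Bernoulli($u$), where $|u-1/2|\le mg$. By Taylor expansion, its conditional moment of order $1+\lambda$ under $P_0$ is
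$$u\Big(1+\frac gu\Big)^{1+\lambda}+(1-u)\Big(1-\frac g{1-u}\Big)^{1+\lambda}=1+(2+o(1))\lambda(1+\lambda)g^2,$$
uniformly in $u$. Using (5) and conditioning on one period at a time,
$$\mathbb E_{P_0}\Lambda_i^{1+\lambda}\le\exp\big((2+o(1))\lambda(1+\lambda)t\rho g^2\big)=n^{\lambda/(1+\lambda)+o(1)}.$$
Since $\sum_iP_0(X_j=i)\le1$, Hölder's inequality gives
$$\frac1n\sum_{i\in S_j}P_i(X_j=i)=\frac1n\sum_{i\in S_j}\mathbb E_{P_0}\big[\Lambda_i\mathbf 1\{X_j=i\}\big]\le\Big(n^{\lambda/(1+\lambda)+o(1)}\,n^{-\lambda}\Big)^{1/(1+\lambda)}\to0.$$
Consequently,
$$\tilde r\ge(1-o(1))\,m\epsilon g=\frac{1-o(1)}{1+\lambda}\sqrt{\frac{mk\cdot m\epsilon\log k}{2t}}=\frac{1-o(1)}{1+\lambda}\sqrt{\frac{dh}{2t}}.$$
Letting $\lambda$ tend to zero slowly completes the proof. $\blacksquare$

The same calculation shows that Propositions 3 and 4 are exact.

*Full information.* Take $K$ independent Bernoulli arms of mean $1/2-g$, and raise a uniformly chosen arm to mean $1/2$. No announcement is needed. The last step above, with $n=K$ and $\rho=1$, gives $r_{t+1}\ge(1-o(1))\sqrt{\log K/(2t)}$ when $K\to\infty$ and $t/\log K\to\infty$.

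*Semi-bandit feedback.* Take $\epsilon=1$ and $d=mk$. An action selects one coordinate $(j,i)$ from each group $j$. The coordinates have independent Bernoulli outcomes with means $1/2-g\mathbf 1\{i\in B_j\}$, and we attach the tag of Lemma 2 to each of them. The proof gives $r_{t+1}\ge(1-o(1))\sqrt{k\log k/(2t)}$ when $k\to\infty$ and $t/(k\log k)\to\infty$. Proposition 4 gives the upper bound $\sqrt{k\log(ek)/(2t)}$.

### 6.3 Bernoulli Rewards

One might suspect that the logarithm comes from hiding messages in real numbers. The next result shows otherwise.

**Proposition 6.** *As $K\to\infty$, there are priors on $K$-armed Bernoulli bandits with means in $\{1/2,1\}$, and periods $t\ge K\log K/500$, such that $r_t=1/2-o(1)$.*

In period $t$, then, Thompson sampling selects a bad arm with probability tending to one, although its average regret up to that period tends to zero.

The proof is in the appendix. The pattern of good arms is a word from a random code with one zero changed to a one, and $A^*$ is the changed position. The moment at which the codeword becomes decodable plays the role of the announcement.

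**Removing ties.** In Proposition 5, subtract $\gamma\sum_j\mathbf 1\{a_j\ne A_j^*\}$ from $\mu(a)$ before applying Lemma 2. This keeps $\mu$ in the same linear space. In Proposition 6, subtract $\gamma$ from every arm except $A^*$. In both cases the optimal action becomes unique. There are finitely many parameters and histories, and the posterior after a history of positive probability is continuous in $\gamma$. So the regret converges to its unperturbed value as $\gamma\downarrow0$.

### 6.4 The Ordinary Information Ratio Is Not Enough

Proposition 1 fails if $\Psi_s$ is replaced by $\Gamma_s$. At a fixed entropy level, a bounded information ratio yields no better rate than having no structural assumption at all.

**Proposition 7.** *Fix $h>0$ and an integer $n\ge2$, and let $t\to\infty$.*

*(i) Uniformly over all problems with $H(A^*)\le h$, we have $r_{t+1}\le(1+o(1))\,h/\log t$.*

*(ii) For each large $t$, there is a family of outcome distributions on which the information ratio is at most $n/2$ under every prior, and a prior on it with $H(A^*)=h$ and $r_{t+1}\ge(1-1/n-o(1))\,h/\log t$.*

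*Proof.* (i) Let $\alpha_a=\mathbb P(A^*=a)$ and write
$$r_{t+1}=\sum_a\mathbb E\big[\mu(a)(\mathbf 1\{A^*=a\}-\mathbf 1\{A_{t+1}=a\})\big].$$
The term for $a$ is at most $\alpha_a$. It is also at most $\sqrt{H_{\rm b}(\alpha_a)/(2t)}$, by the proof of (4) with actions regarded as singletons.

The actions with $\alpha_a<\delta$ have total probability at most $h/\log(1/\delta)$. There are at most $1/\delta$ other actions, and $\sum_aH_{\rm b}(\alpha_a)\le h+1$. Hence
$$r_{t+1}\le\frac h{\log(1/\delta)}+\sqrt{\frac{h+1}{2\delta t}}.$$
Take $\delta=(\log t)^3/t$.

(ii) Let $k=\lceil t\log t\rceil$ and $\mathcal A=\{0,\dots,k\}$. Rewards are deterministic. The optimal action earns $1$, at most $n-1$ traps earn $0$, and all other actions earn $1-1/k$.

With probability $\epsilon$, draw a uniform $n$-element subset $S$ of $\{1,\dots,k\}$, choose $A^*$ uniformly in $S$, and make the rest of $S$ traps. Otherwise let $A^*=0$ and $S=\emptyset$, with no traps. Choose $\epsilon$ so that $H(A^*)=h$, which gives $\epsilon\sim h/\log t$.

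Given $S\ne\emptyset$, the observations do not depend on $S$ until an action in $S$ is selected. This happens within $t$ periods with probability at most $tn/k\to0$. If it does not happen and $S$ is announced, the posterior of $A^*$ is uniform on $S$. Thus $\tilde r\ge(1-1/n-o(1))\epsilon$, and Lemma 2 with $W=S$ and $\eta\to0$ gives the regret bound.

Now place any prior on the resulting family, and let $\Delta_a=\mathbb E[\mu(A^*)-\mu(a)]$. Then $\sum_a\Delta_a\le n$ and $\Delta_a\le1-\alpha_a$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_a\alpha_a\Delta_a\Big)^2\le n\sum_a\alpha_a^2(1-\alpha_a)\le\frac n2\sum_a\alpha_aH_{\rm b}(\alpha_a)\le\frac n2\,I(A^*;Z_1).$$
The last step holds because an action's outcome reveals whether it is optimal. Every posterior is itself a prior on the family, so the bound holds in every period. $\blacksquare$

## 7 Conclusion

The entropy bound for time-averaged regret also holds for each subsequent decision of Thompson sampling, and for those decisions it is asymptotically exact. The factor $\sqrt{\log K}$, which can be removed from the cumulative analysis, reflects actual behavior: in isolated periods the algorithm concentrates on bad arms that have been lucky.

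Our lower bounds use priors that correlate the arms and depend on the period under study. For Bernoulli rewards we have determined only the order of the worst case, and only for $t$ of order $K\log K$. The exact constant in that model, and the worst case under independent priors, remain open.

## Appendix A. Proof of Proposition 6

Let $(x,J)$ be uniform over the pairs with $x\in\{0,1\}^K$ and $x_J=1$. Arm $a$ has mean $(1+x_a)/2$, and $A^*=J$. Let $y$ be $x$ with coordinate $J$ set to zero.

Let $\phi$ be an independent, uniformly random function from $\{0,1\}^K$ to $\{1,\dots,Q\}$, with $Q$ chosen below. The *informed sampler* is Thompson sampling when $\Phi=(\phi,\phi(y))$ is revealed before the first period. The *uninformed sampler* is Thompson sampling without $\Phi$.

We will find a deterministic period in which the informed sampler has expected regret $1/2-o(1)$. Some value of $\Phi$ then has at least this conditional regret, and the law of $(x,J)$ given that value is the required prior. Throughout, $K$ is large, and *negligible* means $K^{-\omega(1)}$.

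### A.1 The Uninformed Sampler

If arm $a$ has been pulled $N_a$ times and has always returned one, let $\ell_a=2^{N_a}$. Otherwise let $\ell_a=0$. Put $\pi_a=\ell_a/(1+\ell_a)$. The likelihood of $x$ is proportional to $\prod_{a:x_a=1}\ell_a$, so the uninformed posterior is
$$\nu(x,j)=\frac{\prod_a\pi_a^{x_a}(1-\pi_a)^{1-x_a}}{\sum_a\pi_a}\qquad(x_j=1).$$
The uninformed sampler thus pulls $a$ with probability proportional to $\pi_a$. Since $\pi_J\ge1/2$, the denominator lies in $[1/2,K]$.

At the true $x$, define $v_a=-\log\big(\pi_a^{x_a}(1-\pi_a)^{1-x_a}\big)$, and let $V_s$ be the value of $\sum_av_a$ after $s$ pulls. Then $0\le v_a\le N_a+1$, and
$$e^{-V_s}/K\le\nu(x,J)\le2e^{-V_s}. \tag{6}$$

Embed the process in continuous time by pulling each arm $a$ at rate $\pi_a$. The sequence of pulls is that of the uninformed sampler. Given $J$, the arms evolve independently, because the other coordinates of $x$ are independent. Run until time $\tau=0.01\log K$. Let $\overline N$ and $\overline V$ be the expectations of $\sum_aN_a$ and $\sum_av_a$ at that time. By symmetry, conditioning on $J$ does not change them. Good arms are pulled at rate at least $1/2$, so $K\tau/4\le\overline N\le K\tau$.

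Each $N_a$ is dominated by a Poisson($\tau$) variable, so $\max_aN_a\le\log^2K$ outside a negligible event. By truncation and Hoeffding's inequality, both sums are within $K^{0.6}$ of their means outside a negligible event.

Set $t_0=\lfloor\overline N-K^{0.6}\rfloor$, so that $t_0\geq K\log K/500$. Outside these events, pull $t_0$ occurs by time $\tau$, and at most $3K^{0.6}$ further pulls occur by that time. Each changes $\sum_av_a$ by at most $\log^2K+1$. This proves the first of the following bounds, which hold outside a negligible event:
$$|V_{t_0}-\overline V|\le K^{0.7},\qquad\min_{s\le t_0}V_s\ge\overline V-2K^{0.7}. \tag{7}$$
For the second, observe that
$$e^{V_s}=\prod_{a:x_a=0}(1+\ell_a)\prod_{a:x_a=1}(1+1/\ell_a)$$
is a supermartingale given $(x,J)$. Pulling a bad arm doubles $\ell_a$ or sets it to zero with equal probability, and pulling a good arm doubles $\ell_a$. By optional stopping and Markov's inequality, the probability that $V_s$ falls below $\overline V-2K^{0.7}$ and yet $V_{t_0}\ge\overline V-K^{0.7}$ is at most $e^{-K^{0.7}}$.

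Each arm other than $J$ is bad and unpulled at time $\tau$ with probability $K^{-0.005}/2$, independently. Also, $N_J\le2\tau$ with probability tending to one. Hence, with probability $1-o(1)$, after $t_0$ pulls
$$\ell_J\le K^{0.02}\quad\text{and at least }2K^{0.99}\text{ bad arms are unpulled.} \tag{8}$$
Unpulled arms have $v_a=\log2$, so $\overline V\ge K^{0.99}$. We choose
$$Q=\big\lceil\exp(\overline V-3K^{0.7})\big\rceil.$$

### A.2 The Two Samplers Agree Through Period $t_0$

Fix a history of $s\le t_0$ pulls of the uninformed sampler. The function $\phi$ is independent of $(x,J)$ and this history. Let $\nu(j)$ be the posterior probability that $J=j$. For given $\phi$, let $\nu_\phi(j,z)$ be the posterior probability that $J=j$ and $\phi(y)=z$.

Call an atom of $\nu$ *heavy* if its mass exceeds $\beta=2\exp(2K^{0.7}-\overline V)$. For fixed $j$, distinct atoms have distinct $y$, and so have independent values of $\phi$. The contribution of the non-heavy atoms to $\nu_\phi(j,z)$ therefore has variance at most $\beta\nu(j)/Q$. Treating the heavy atoms by the triangle inequality gives
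$$\mathbb E_\phi\sum_{j,z}\Big|\nu_\phi(j,z)-\frac{\nu(j)}Q\Big|\le\sqrt{\beta QK}+2\nu(\text{heavy}). \tag{9}$$

The expected total variation distance between the informed and uninformed posteriors of $J$ is
$$\frac12\,\mathbb E_\phi\sum_{j,z}\Big|\nu_\phi(j,z)-\nu(j)\sum_{j'}\nu_\phi(j',z)\Big|.$$
By the triangle inequality, this is at most the left side of (9). We have $\beta QK\le4Ke^{-K^{0.7}}$. The expectation of $\nu(\text{heavy})$ is the probability that the true atom is heavy, which is negligible by (6) and (7).

Summing over $t_0=O(K\log K)$ periods, we can couple the two samplers, with the same $(x,J,\phi)$, so that their histories agree through period $t_0$ outside a negligible event. In particular, (8) holds for the informed sampler with probability $1-o(1)$.

### A.3 Little Entropy Remains

Consider the uninformed history after $t_0$ pulls, and let $\nu(y)$ be the posterior mass of the true $y$. Revealing $\Phi$ divides $\nu(x,J)$ by the $\nu$-mass of $\{y':\phi(y')=\phi(y)\}$. The mean of this mass over $\phi$ is at most $\nu(y)+1/Q$. Therefore
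$$
\begin{aligned}
H(x,J\mid\Phi,Z_1,\dots,Z_{t_0})&\overset{(a)}{\le}\mathbb E\log\frac{\nu(y)+1/Q}{\nu(x,J)}\\
&\overset{(b)}{\le}\mathbb E\log\frac{\nu(y)}{\nu(x,J)}+\mathbb E\log\Big(1+\frac{Ke^{V_{t_0}}}Q\Big)\overset{(c)}{\le}5K^{0.7}.
\end{aligned}
$$
Here (a) is Jensen's inequality, and (b) uses (6) and $\nu(y)\ge\nu(x,J)$. For (c), the first term is a conditional entropy of $J$, so it is at most $\log K$. The second is bounded using (7), together with $V_{t_0}\le K+t_0$ on the negligible event.

The posterior given $\Phi$ and a history does not depend on which sampler generated the history, and its entropy is at most $2K$. By the coupling, the same conditional entropy is at most $6K^{0.7}$ under the informed sampler.

### A.4 A Bad Period

From now on we consider the informed sampler, and $\mathbb P_s$ includes conditioning on $\Phi$. Let $w=\lceil K^{0.9}\rceil$. By the chain rule, there is a deterministic period $t\in(t_0,t_0+w]$ with
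$$\mathbb E\,I_t(x;Z_t)\le6K^{-0.2}. \tag{10}$$

Since $\Phi$ depends on $(x,J)$ only through $y$, for $y_a=0$ we have
$$\mathbb P_s(J=a\mid y)=\frac{\ell_a}{\sum_{b:y_b=0}\ell_b}.$$
Let $\kappa=K^{-0.97}$, and let $G_s$ be the event that this probability, evaluated at the true $(y,J)$, is at most $\kappa$. Write
$$\alpha_a=\mathbb P_s(J=a),\qquad\alpha'_a=\mathbb P_s(J=a,\,G_s),\qquad q_a=\mathbb P_s(x_a=0).$$
Let $c_a$ be the posterior probability that $y_a=0$ and $\mathbb P_s(J=a\mid y)\le\kappa$. Then $\alpha'_a\le\kappa c_a$ and $q_a\ge(1-\kappa)c_a$, so
$$\alpha'_a\le\kappa,\qquad q_a\ge\alpha'_a/(2\kappa). \tag{11}$$

Suppose (8) holds and $t_0<s\le t_0+w$. At least $K^{0.99}$ bad arms are still unpulled, so $G_s$ holds unless $J$ has been pulled since period $t_0$. By (11),
$$\mathbb P_s(A_s=J,\,G_s)=\sum_a\alpha_a\alpha'_a\le\kappa.$$
Considering the first such pull shows that $\mathbb P(G_t)\ge1-o(1)-w\kappa=1-o(1)$.

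Now take $s=t$. Let $\delta=K^{-0.1}$ and $U=\{a:q_a\le1-\delta\}$. By Fact 1, (11) and the Cauchy–Schwarz inequality,
$$I_t(x;Z_t)\ge\frac12\sum_a\alpha_aq_a(1-q_a)\ge\frac\delta{4\kappa}\sum_{a\in U}(\alpha'_a)^2\ge\frac{\delta}{4\kappa K}\Big(\sum_{a\in U}\alpha'_a\Big)^2.$$
Together with (10), this gives $\mathbb E\big(\sum_{a\in U}\alpha'_a\big)^2\le24K^{-0.07}$. Since $\mathbb P(G_t)\to1$, it follows that $\mathbb E\sum_{a\in U}\alpha_a\to0$. The expected regret in period $t$ is therefore
$$\frac12\,\mathbb E\sum_a\alpha_aq_a\ge\frac{1-\delta}2\Big(1-\mathbb E\sum_{a\in U}\alpha_a\Big)=\frac12-o(1).\qquad\blacksquare$$
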